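\documentclass[a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ab}{\bar{\alpha}}

\begin{document}

\title{Energy Transfer by Point Interaction Controls in 3-D:\\
a Counterexample, and a Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the amplitude that a time dependent point interaction in $\R^3$
transfers from a scattering state to the bound state. Mantile (2005) stated that
this amplitude is locally controllable in any time, for all radial Schwartz
scattering states that vanish at the origin. In this generality the statement is
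false: for each final time we construct a normalized state of this class whose
amplitude lies in a fixed half plane bounded by a line through zero, whatever the
real control. We give a short proof of the corrected statement. For each nonzero
state of the class, local controllability (a $C^1$ right inverse through the zero
control) holds exactly when the time exceeds a finite threshold. The threshold is
zero if the state vanishes to finite order at the origin, or vanishes near the
origin, or has compact support.
\end{abstract}

\section{Introduction}

A point interaction is a selfadjoint operator that acts as $-\Delta$ away from one
point, where it imposes a boundary condition depending on a real parameter. Such
operators are the standard solvable models for forces of very short range
\cite{AGHH}. When the parameter varies in time, the Schr\"odinger equation reduces
to one scalar integral equation \cite{SY,Y}. This reduction has been used, for
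instance, to prove ionization under periodic forcing \cite{CDFM}.

Mantile \cite{M} proposed to use the parameter as a control, in order to move a
prescribed small amplitude from the continuous spectrum to the bound state. (A
related one dimensional problem is treated in \cite{M2}.) Theorem 1 of \cite{M}
asserts that this can be done in any time $T>0$, starting from any radial Schwartz
scattering state that vanishes at the origin. We know of no other proof of that
theorem, and of no correction to it.

The theorem cannot be proved as stated, because it is false, and not only for the
zero state. The argument of \cite{M} is sound for states that vanish to finite
order at the origin. For these we give a much shorter proof, with no estimates on
derivatives of the solution map and no special functions. For the remaining nonzero
states we show that the conclusion holds after a finite time, that it holds at all
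times under either of two support conditions, and that it can fail at any
prescribed time.

The linearization scheme, the non controllability condition and the use of a
$t^{1/2}$ term in the phase of the charge are taken from \cite{M}, although we use
none of its lemmas. The Laplace transform is the usual tool for the charge equation
\cite{CDFM,M}. Our counterexample is related to the quadratic obstructions that
produce minimal times in bilinear control \cite{BMo,BMa}. Here the sign comes from
an exact identity, so the control need not be small.

\section{The Control Model and the Main Results}

Fix $\ab<0$, write $r=|x|$, and set
\[
\kappa=4\pi|\ab|,\qquad N=\sqrt{8\pi\kappa},\qquad
G_\sigma(x)=\frac{e^{-\sigma r}}{4\pi r}\quad(\Re\sigma>0).
\]
The point interaction $H_{\ab}$ at the origin of $\R^3$ has the single eigenvalue
$-\kappa^2$, with normalized eigenfunction $\psi_{\ab}=NG_\kappa$ \cite{AGHH}.
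Scalar products are linear in the first factor, $z^*$ is the conjugate of $z$, and
$\sqrt i=e^{i\pi/4}$. The initial states considered in \cite{M} form the space
\[
S_0=\{\phi\in S(\R^3):\ \phi\text{ is radial},\ \phi(0)=0,\ (\phi,\psi_{\ab})=0\}.
\]
The controls are the real functions $\alpha\in H_0^1(0,T)$, extended by zero for
$t>T$.

Let $U_t=e^{it\Delta}$, with kernel $U(t,x)=(4\pi it)^{-3/2}e^{i|x|^2/4t}$, and put
\[
f(t)=U_t\phi(0),\qquad (Jq)(t)=4\sqrt{\pi i}\int_0^t\frac{q(s)}{\sqrt{t-s}}\,ds .
\]
The evolution of $\phi$ under $H_{\ab+\alpha(t)}$ is given in terms of the
\emph{charge} $q_\alpha$ by
\begin{gather}
\psi^\alpha(t)=U_t\phi+i\int_0^tU(t-s,\cdot)\,q_\alpha(s)\,ds,\label{state}\\
q_\alpha+J\big((\ab+\alpha)q_\alpha\big)=Jf.\label{charge}
\end{gather}
The integral in (\ref{state}) is understood after Fourier transformation in $x$.
This evolution is unitary in $L^2(\R^3)$, and it equals $e^{-itH_{\ab}}$ when
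$\alpha=0$ \cite{SY,Y}. The transferred amplitude is
\[
F(\alpha)=(\psi^\alpha(T),\psi_{\ab}),\qquad F(0)=0 .
\]
We say that $F$ is \emph{locally surjective} around $\alpha=0$ if there are a
neighborhood $I_0$ of $0\in\C$ and a $C^1$ map $g:I_0\to H_0^1(0,T)$ such that
$g(0)=0$ and $F(g(z))=z$ on $I_0$. A smooth function is \emph{flat} if it vanishes
at the origin together with all its derivatives.

\begin{theorem}\label{main}
Let $\phi\in S_0$, $\phi\neq0$.
\begin{enumerate}
\item[(i)] There is $T_\phi\in[0,\infty)$ such that $F$ is locally surjective
around $\alpha=0$ if and only if $T>T_\phi$.
\item[(ii)] $T_\phi=0$ if $\phi$ is not flat, or if $\phi$ vanishes in a
neighborhood of the origin, or if $\phi$ has compact support.
\item[(iii)] For every $T>0$, the transferred mass $|F|^2$ maps each neighborhood
of $\alpha=0$ onto a set containing an interval $[0,\delta)$, $\delta>0$.
\end{enumerate}
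\end{theorem}

The assertion of \cite[Theorem 1]{M} amounts to $T_\phi=0$ for all $\phi$. It is
refuted by the following result.

\begin{theorem}\label{counter}
For every $\ab<0$ and $T>0$ there is $\phi\in S_0$ with $\|\phi\|_{L^2}=1$ such that
\[
\Re F(\alpha)\le0\qquad\text{for all real }\alpha\in H_0^1(0,T).
\]
\end{theorem}

\begin{remark}
The condition $g(0)=0$ is only implicit in \cite{M}. Theorem \ref{counter} does not
depend on it, since the whole range of $F$ contains no neighborhood of $0$. The step
that fails is formula (58) in \cite[Section 7]{M}, which is used for flat states.
It restarts the convolution giving $q_0$ at a time $t_0>0$ and drops the
contribution of $[0,t_0]$.
\end{remark}

Sections 3--5 contain the complete proof of local surjectivity for states that are
not flat. Section 6 treats general states, Section 7 proves Theorem \ref{counter},
and Section 8 assembles the proof of Theorem \ref{main}.

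\section{An Exact Formula for the Nonlinear System}

\begin{lemma}\label{exact}
Equation (\ref{charge}) has a unique continuous solution on $[0,\infty)$, and this
solution grows at most exponentially. The maps $\alpha\mapsto q_\alpha\in C[0,T]$
and $F$ are smooth on $H_0^1(0,T)$, and
\begin{equation}\label{F}
F(\alpha)=-iN\int_0^Te^{i\kappa^2(T-t)}\alpha(t)\,q_\alpha(t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
In the norm $\sup_te^{-\mu t}|q(t)|$, on $[0,\infty)$ or on an initial interval, we
have $\|J\|\le4\pi/\sqrt\mu$. Let $\alpha$ range over a ball of
$H_0^1(0,T)\subset L^\infty$. For large $\mu$ the operator $J(\ab+\alpha)$ then has
norm at most $1/2$. Since $f$ is bounded, $q_\alpha=(1+J(\ab+\alpha))^{-1}Jf$. This
is smooth in $\alpha$ because operator inversion is smooth. It remains to prove
(\ref{F}), which then gives the smoothness of $F$.

Let a tilde denote the Laplace transform in $t$ at a large $p>0$, and put
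$\sigma=e^{-i\pi/4}\sqrt p$. The operator $J$ becomes multiplication by
$4\pi/\sigma$, so (\ref{charge}) reads
\begin{equation}\label{Lq}
(\sigma-\kappa)\,\tilde q_\alpha=4\pi\big(\tilde f-\widetilde{\alpha q_\alpha}\big).
\end{equation}
The group $U_t$ becomes convolution with $-iG_\sigma$, since
$(p+i|k|^2)^{-1}=-i(|k|^2+\sigma^2)^{-1}$. Hence (\ref{state}) gives
$\tilde\psi^\alpha-\tilde\psi^0=(\tilde q_\alpha-\tilde q_0)G_\sigma$. Now
$\psi^0(t)\perp\psi_{\ab}$ for all $t$, so the bounded continuous function
$b(t)=(\psi^\alpha(t),\psi_{\ab})$ satisfies
\[
\tilde b=\frac{N(\tilde q_\alpha-\tilde q_0)}{4\pi(\sigma+\kappa)}
=-\frac{N\,\widetilde{\alpha q_\alpha}}{\sigma^2-\kappa^2}
=\frac{-iN\,\widetilde{\alpha q_\alpha}}{p-i\kappa^2}.
\]
Inverting the transform and setting $t=T$ gives (\ref{F}).
\end{proof}

\section{The Linearized System}

Put $h(t)=e^{-i\kappa^2t}q_0(t)$. This function is linear in $\phi$ and does not
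depend on $T$. The \emph{non controllability condition} of \cite{M} is
\begin{equation}\label{NC}
h([0,T))\text{ is contained in a real line through }0\in\C .
\end{equation}

\begin{lemma}\label{linear}
$F$ is locally surjective around $\alpha=0$ if and only if (\ref{NC}) fails.
\end{lemma}

\begin{proof}
By (\ref{F}),
\begin{equation}\label{dF}
d_0F(u)=-iNe^{i\kappa^2T}\int_0^Tu(t)h(t)\,dt .
\end{equation}
If (\ref{NC}) holds, then $d_0F$ is not onto, and the chain rule excludes a map $g$.
If it fails, then $h$ takes $\R$-independent values at two points of $(0,T)$. For
narrow bump functions $u_1,u_2$ at these points, $d_0F(u_1)$ and $d_0F(u_2)$ are
also $\R$-independent. The inverse function theorem in the plane, applied to
$(s_1,s_2)\mapsto F(s_1u_1+s_2u_2)$, provides $g$.
\end{proof}

\section{The Charge for Small Times}

A radial function $\gamma\in S(\R^3)$ has a Taylor series $\sum c_nr^{2n}$ at the
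origin, and
\begin{equation}\label{jet}
\frac{d^n}{dt^n}U_t\gamma(0)\Big|_{t=0}=i^n\Delta^n\gamma(0)=i^n(2n+1)!\,c_n .
\end{equation}
Thus $\gamma$ is flat if and only if $t\mapsto U_t\gamma(0)$ is flat.

\begin{lemma}\label{small}
If $\phi\in S_0$ is not flat, then (\ref{NC}) fails for every $T>0$.
\end{lemma}

\begin{proof}
By (\ref{jet}), $f(t)=ct^m+O(t^{m+1})$ as $t\downarrow0$, for some $m$ and some
$c\neq0$. For $\nu\ge0$ we have $Jt^\nu=\beta_\nu\sqrt i\,t^{\nu+1/2}$ with
$\beta_\nu>0$, and $J$ maps $O(t^\nu)$ to $O(t^{\nu+1/2})$. Iterating
$q_0=Jf+|\ab|Jq_0$ a total of $2m+3$ times gives
$q_0=Jf+|\ab|J^2f+O(t^{m+3/2})$. Therefore
\[
h(t)=c\,\beta_m\sqrt i\;t^{m+1/2}\Big(1+|\ab|\,\beta_{m+1/2}\sqrt{it}+O(t)\Big).
\]
Under (\ref{NC}) the last factor would stay on a line through $0$. It tends to $1$,
so this line would be $\R$. But its imaginary part is positive for small $t>0$.
\end{proof}

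\section{The Non Controllability Condition for General States}

We first write $q_0$ as the value at the origin of a free wave. The substitution
is the classical Darboux transformation between the Robin and Dirichlet problems on
a half line.

\begin{lemma}\label{free}
Let $\phi\in S_0$, let $w$ solve
\begin{equation}\label{w}
w'-\kappa w=4\pi r\phi(r),\qquad w(0)=0,
\end{equation}
and put $\chi(x)=w(r)/r$. Then $\chi\in L^1\cap H^2(\R^3)$ and $q_0(t)=U_t\chi(0)$
for $t\ge0$. Moreover, $q_0\equiv0$ only if $\phi=0$.
\end{lemma}

\begin{proof}
Orthogonality to $\psi_{\ab}$ means $\int_0^\infty e^{-\kappa s}s\phi(s)\,ds=0$.
Hence
\begin{equation}\label{w2}
w(r)=4\pi\int_0^re^{\kappa(r-s)}s\phi(s)\,ds
=-4\pi\int_0^\infty e^{-\kappa s}(r+s)\phi(r+s)\,ds ,
\end{equation}
so $w$ and its derivatives decrease rapidly. As $w(0)=0$, we have
$\Delta\chi=w''/r\in L^2(\R^3)$, and thus $\chi\in L^1\cap H^2$.

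For radial $\gamma\in H^2(\R^3)$, the Laplace transform of $U_t\gamma(0)$ is
$-i\int G_\sigma\gamma\,dx=-i\int_0^\infty e^{-\sigma r}r\gamma(r)\,dr$. By
(\ref{Lq}), (\ref{w}) and an integration by parts,
\[
\tilde q_0=\frac{-i}{\sigma-\kappa}\int_0^\infty e^{-\sigma r}(w'-\kappa w)\,dr
=-i\int_0^\infty e^{-\sigma r}w\,dr .
\]
This is the transform of $U_t\chi(0)$. If it vanishes for all large $p$, then $w=0$
by analyticity in $\sigma$ and uniqueness for the Laplace transform, and so
$\phi=0$.
\end{proof}

We shall use the following case of Carlson's theorem \cite[\S5.8]{T}. \emph{If a
function is holomorphic and bounded on a half plane $\Re\zeta\ge a$, and is
$O(e^{-c|\zeta|})$ on the boundary line for some $c>0$, then it vanishes
identically.}

\begin{lemma}\label{unique}
Let $\phi\in S_0$, and suppose that (\ref{NC}) holds for some $T\in(0,\infty]$.
Then $\phi=0$ in each of the following cases: (a) $h=0$ on $[0,T)$; (b) $T=\infty$;
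(c) $\phi$ has compact support; (d) $\phi$ vanishes on a ball $r<R$.
\end{lemma}

\begin{proof}
Since $\chi\in H^2$, its Fourier transform $\hat\chi$ is integrable. So
\[
h(z)=(2\pi)^{-3/2}\int_{\R^3}e^{-iz(\kappa^2+|k|^2)}\hat\chi(k)\,dk
\]
extends $h$ continuously to $\Im z\le0$, holomorphically in the interior. Since
$\chi\in L^1$, for $z\ne0$ we also have
\begin{equation}\label{kernel}
h(z)=e^{-i\kappa^2z}(4\pi iz)^{-3/2}\int_{\R^3}e^{i|x|^2/4z}\chi(x)\,dx .
\end{equation}
Multiplying $\phi$ by a phase, we may assume that $h$ is real on $[0,T)$. By Schwarz
reflection, $h$ continues holomorphically to the whole strip $0<\Re z<T$, where
\begin{equation}\label{decay}
h(z^*)=h(z)^*,\qquad |h(z)|\le Ce^{-\kappa^2|\Im z|}.
\end{equation}
By the identity theorem and Lemma \ref{free}, it suffices to show that $h=0$ in
this strip.

(a) The function $h$ vanishes on a segment inside the strip.

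(b) By (\ref{decay}), Carlson's theorem applies on $\Re z\ge1$.

(c) By (\ref{w2}), $\chi$ has compact support. Then (\ref{kernel}) shows that $h$ is
real analytic on $(0,\infty)$. So it is real on all of $[0,\infty)$, and (b) applies.

(d) We may take $T<\infty$. The function $h(1/\zeta)$ is holomorphic and bounded
for $\Re\zeta>1/T$. By (\ref{w2}), $\chi=0$ for $r<R$. Hence (\ref{kernel}) and the
symmetry in (\ref{decay}) give
$|h(1/\zeta)|\le C|\zeta|^{3/2}e^{-R^2|\Im\zeta|/4}$. Carlson's theorem applies on
$\Re\zeta\ge2/T$.
\end{proof}

\section{A Non Controllable State and Proof of Theorem \ref{counter}}

We show that a positive nondecreasing $h$ confines $F$ to a half plane, and then
that such an $h$ occurs.

\begin{lemma}\label{sign}
Let $\phi\in S_0$, and suppose that on $(0,T]$ the function $h$ is of class $C^1$,
positive and nondecreasing. Then $\Re\big(e^{-i\kappa^2T}F(\alpha)\big)\le0$ for
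every control $\alpha$.
\end{lemma}

\begin{proof}
We need the classical positivity of the Abel kernel: for continuous $\eta$ and
$t>0$,
\begin{equation}\label{abel}
\Im\int_0^t\eta^*\,J\eta\,ds\ge0 .
\end{equation}
To see this, set $\eta=0$ after time $t$, which does not change $J\eta$ on $[0,t]$.
For $\varepsilon>0$, Plancherel's formula gives
\[
\int_0^te^{-2\varepsilon s}\eta^*\,J\eta\,ds
=2\int_\R\frac{e^{i\pi/4}}{\sqrt{\varepsilon+i\omega}}\,
|\tilde\eta(\varepsilon+i\omega)|^2\,d\omega .
\]
The fraction has argument in $(0,\pi/2)$, and $\varepsilon\to0$ yields (\ref{abel}).

Now put $y(t)=\Im\big(e^{-i\kappa^2t}\alpha(t)q_\alpha(t)\big)$. By (\ref{F}),
$\Re\big(e^{-i\kappa^2T}F(\alpha)\big)=N\int_0^Ty\,dt$. Let $v=q_\alpha-q_0$ and
$\eta=\alpha q_\alpha+\ab v$, so that (\ref{charge}) gives $v=-J\eta$. Since $h$,
$\alpha$ and $\ab$ are real, on $[0,T]$ we have
\[
hy=\Im(\alpha q_\alpha q_0^*)=-\Im(\alpha q_\alpha v^*)=-\Im(\eta v^*)
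=-\Im(\eta^*J\eta).
\]
Thus $Y(t)=\int_0^thy\,ds\le0$ by (\ref{abel}). Integrating $y=Y'/h$ by parts and
using that $h$ is nondecreasing, we get
\[
\int_\varepsilon^Ty\,dt
=\frac{Y(T)}{h(T)}+\int_\varepsilon^T\frac{Yh'}{h^2}\,dt
-\frac{Y(\varepsilon)}{h(\varepsilon)}
\le\frac{|Y(\varepsilon)|}{h(\varepsilon)}\le\varepsilon\sup|y| .
\]
Let $\varepsilon\to0$.
\end{proof}

\begin{lemma}\label{example}
For every $T>0$ there is $\phi\in S_0$ that satisfies the hypothesis of Lemma
\ref{sign}.
\end{lemma}

\begin{proof}
We choose the charge first, and then recover the state. For $\Im z\le0$ let
\[
\rho(z)=z^{1/4}(2T-z)^{1/4},\qquad \arg z\in[-\pi,0],\quad\arg(2T-z)\in[0,\pi].
\]
Then $|\arg\rho|\le\pi/4$. Also $\rho^2=iz(1-2T/z)^{1/2}$ for large $|z|$, so
$\rho^2-iz$ is bounded. With $A=T(1+2\kappa^2\sqrt T)$, define
\[
Q(z)=\exp\Big(i\kappa^2z-\kappa^2\rho^2-\rho-\frac A\rho\Big),\qquad Q(0)=Q(2T)=0 .
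\]
This function is holomorphic for $\Im z<0$. On $\Im z\le0$ it satisfies
\begin{equation}\label{Q}
|Q(z)|\le C\exp\Big(-\frac{|\rho|+A/|\rho|}{\sqrt2}\Big),
\end{equation}
and in particular it is continuous there. Since $\rho'=(T-z)/(2\rho^3)$, each
derivative of $Q$ is $Q$ times a polynomial in $z$, $\rho$ and $1/\rho$. By
(\ref{Q}), all derivatives tend to zero at $0$ and at $2T$, and they decrease
rapidly at infinity. So $Q|_\R$ is a flat Schwartz function.

Let $a(E)=\frac1{2\pi}\int_\R Q(t)e^{iEt}dt$. Then $a\in S(\R)$. For $E\le0$,
(\ref{Q}) allows us to close the contour in the lower half plane, so $a(E)=0$. In
particular $a$ is flat, and $a(|k|^2)/|k|$ belongs to $S(\R^3)$. Hence
\[
\chi(x)=\int_{\R^3}e^{ik\cdot x}\,\frac{a(|k|^2)}{2\pi|k|}\,dk
\]
is a radial Schwartz function, and
$U_t\chi(0)=\int_0^\infty e^{-iEt}a(E)\,dE=Q(t)$. By (\ref{jet}), $\chi$ is flat.

Put $w=r\chi$ and $\phi=(w'-\kappa w)/(4\pi r)$. Because $\chi$ is flat, $\phi$ is
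again a flat radial Schwartz function. Moreover
\[
(\phi,\psi_{\ab})=\frac N{4\pi}\int_0^\infty(e^{-\kappa r}w)'\,dr=0 .
\]
So $\phi\in S_0$, and Lemma \ref{free} gives $q_0=Q$ on $[0,\infty)$. On $(0,T]$ we
therefore have
\[
h=\exp\Big(-\kappa^2\rho^2-\rho-\frac A\rho\Big)>0,
\]
where $\rho$ is real and increases from $0$ to $\sqrt T$. The derivative of the
exponent with respect to $\rho$ is $A/\rho^2-1-2\kappa^2\rho$, which is nonnegative
by the choice of $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
The state $\phi$ of Lemma \ref{example} is nonzero, since $h\neq0$. As $F$ is linear
in the initial state, Lemma \ref{sign} shows that
$e^{-i\kappa^2T}\phi/\|\phi\|_{L^2}$ has the required property.
\end{proof}

\section{Proof of Theorem \ref{main} and Final Remarks}

By continuity of $h$, for finite $T>0$ condition (\ref{NC}) is equivalent to
\[
\Im\big(h(s)h(t)^*\big)=0\qquad\text{for all }s,t\in[0,T].
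\]
The times $T\ge0$ with this property form a closed interval containing $0$. By Lemma
\ref{unique}(b) the interval is bounded; call it $[0,T_\phi]$. Lemma \ref{linear}
now gives (i). Part (ii) follows from Lemma \ref{small} and Lemma
\ref{unique}(c),(d).

For (iii), Lemma \ref{unique}(a) and (\ref{dF}) provide a control $u$ with
$d_0F(u)\ne0$. The continuous function $s\mapsto|F(su)|^2$ vanishes at $s=0$ and is
positive for small $s>0$. The intermediate value theorem completes the proof of
Theorem \ref{main}.

\medskip

By (iii), a small prescribed mass can be transferred in any time from every nonzero
state of $S_0$. What may be lost is the control of the phase of the amplitude. By
(ii), this can only happen for flat states. These form a proper closed subspace of
$S_0$, since $r^2(1-cr^2)e^{-r^2}\in S_0$ for a suitable constant $c$. The conclusion
stated in \cite{M} therefore holds, for all $T>0$, on an open dense subset of $S_0$.
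On the other hand, Theorem \ref{counter} shows that no single time works for all
normalized states of $S_0$.

\end{document}
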